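# The Nearly Quadratic Cost of Rebalanced Encoding in Markov Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rebalanced encoding (Fu, Lam, So and Shi, 2021) counters repetition in text generation by merging adjacent tokens until no transition probability exceeds a threshold $\gamma$. We determine the cost of this goal up to logarithmic factors, in the limit of an infinite corpus. Fix any irreducible, non-deterministic Markov generation model and let $\gamma\to0$. We prove that every list of pair merges reaching the threshold leaves $\Omega(\gamma^{-2}/\log(1/\gamma))$ tokens, whereas a dictionary that is not built from merges needs only $O(1/\gamma)$. The reason is that merging preserves the probabilities of loops, so every primitive loop of probability above $\gamma^2$ needs a token of its own. We then give a depth-first procedure that reaches the threshold with $\gamma^{-2}(\log(1/\gamma))^{O(1)}$ merges. The lower bound extends to stationary models with bounded dependence on the past, including softmax models with a finite context window. Finally, for every $\gamma\le1/2$ we exhibit a model on which the original algorithm never reaches its threshold, although $\lfloor1/\gamma\rfloor+1$ merges do.

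## 1 Introduction

Text generators often fall into loops. Fu et al. (2021) studied this behavior in a Markov generation model and traced it to words that receive too much probability from their predecessors. Their remedy is rebalanced encoding (RE). In each round, RE estimates the transition matrix of the encoded corpus and merges every pair whose transition probability exceeds $\gamma$. It stops when no such pair remains or a round limit is reached.

Their analysis leaves open whether the threshold can be reached, and with how many tokens. A merge removes one large transition, but it also raises the other entries of the same row and adds a new row. A row with entries at most $\gamma$ needs $1/\gamma$ tokens. We know of no better lower bound, and of no earlier merging rule proved to reach the threshold.

We show that the correct exponent is two. For every fixed irreducible, non-deterministic Markov model, the least number $N(\gamma)$ of merges that reaches the threshold satisfies, as $\gamma\to0$,

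$$\Omega\!\left(\frac{\gamma^{-2}}{\log(1/\gamma)}\right)\le N(\gamma)\le\gamma^{-2}\big(\log(1/\gamma)\big)^{O(1)}.$$

The lower bound holds however the pairs are chosen, so it covers RE, byte-pair encoding (BPE) and any future merging rule. It comes from loops, the objects that RE was designed to suppress. A loop spread over two or more tokens keeps its original probability, which can then be at most $\gamma^2$. Every more probable primitive loop must be absorbed into a single token.

The upper bound requires a new merging order. We grow tokens depth first, which leaves the unfinished tokens in an acyclic graph, and then merge along this graph. The main difficulty is to prevent the end of a token from revealing too much about the next one.

All results concern exact transition probabilities, that is, an infinite corpus. The hidden constants depend on the model, so the asymptotic bounds do not contradict the gains that Fu et al. observed at thresholds between $0.02$ and $0.15$.

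## 2 Theoretical Framework

We first describe how a merge acts on a Markov model. We then derive the lower bound and extend it to models with longer memory.

### 2.1 Definitions

**Definition 2.1 (Source).** A *source* is an irreducible stochastic matrix $B$ on $n$ words that is not a permutation matrix.

An end-of-sentence tag counts as an ordinary word, followed by the next sentence of the corpus. Let $\beta$ be the smallest positive entry of $B$. Any $n$ consecutive transitions have product at most some $\lambda<1$, since otherwise $B$ would contain a deterministic cycle.

We write $x\to y$ for a transition of positive probability and call it an *edge*. A walk $x=x_1\cdots x_m$ has first word $x^-$, last word $x^+$, and *weight* $w(x)=\prod_{i<m}B(x_i,x_{i+1})$. A *loop* is a walk $u$ with $u^+\to u^-$, considered up to rotation. Its probability is $W(u)=w(u)B(u^+,u^-)$. It is *primitive* if it is not a proper power.

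The *merge* $(a,b)$ scans a token sequence from left to right and replaces each occurrence of $a,b$ by a new token $c$. We call $a$ the *left part* and $b$ the *right part*. Applying a list of merges in order gives the *encoding* of a text. Each token spells a walk of $B$, and we apply $w$ and $\pm$ to tokens through their spellings.

**Definition 2.2 (Token Matrix).** Start with $P=B$. For a merge $(a,b)$ with $p=P(a,b)>0$, put $\alpha(c)=a$ and $\omega(c)=b$, and put $\alpha(x)=\omega(x)=x$ for old tokens. Let $\kappa(c)=p$ and $\kappa(a)=\sigma(a)=1-p$, and let all other values of $\kappa$ and $\sigma$ be $1$. The new token matrix is

$$P'(x,y)=\begin{cases}0,&x=a\text{ and }\alpha(y)=b,\\[2pt] P(\omega(x),\alpha(y))\,\kappa(y)/\sigma(x),&\text{otherwise.}\end{cases}\tag{1}$$

We delete $a$ if $p=1$, and we delete $b$ if $a$ was its only predecessor. Merges with $p=0$ are ignored. A merge list is *$\gamma$-balanced* if every entry of its final token matrix is at most $\gamma$.

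Follow the spelling of a token $x$ by a random continuation from the source. Let $r(x)$ be the probability that the encoding of this text begins with the token $x$. A small $r(x)$ means that seeing $x$ reveals a great deal about what follows.

**Lemma 1.** *After any merge list, the following hold.*

*(a) The token matrix $P$ is a source. Every finite walk of $P$ is the encoding of its spelling. No two tokens created by the list have the same spelling.*

*(b) For every token $x$ we have $r(x)>0$. Given that the encoding begins with $x$, it is the Markov chain $P$ started at $x$. For every edge $x\to y$,*

$$P(x,y)=B(x^+,y^-)\,w(y)\,\frac{r(y)}{r(x)}.\tag{2}$$

*(c) The merge $(a,b)$ gives the new token the old value of $r(b)$, multiplies $r(a)$ by $1-p$, and changes no other value of $r$. Among surviving old tokens, it removes the edge $a\to b$ and changes no other edge.*

Appendix A.1 contains the proof. The Markov property in (b) is due to Grassberger (2002). By the ergodic theorem, for a fixed merge list, $P$ is the limit of the matrix that RE estimates. Part (b) also shows that the decoded output of $P$ contains every word sequence, repetitions included, with the same limiting frequency as the output of $B$.

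### 2.2 Vocabulary Lower Bounds

The factors $r$ in (2) cancel around a closed walk. This gives an invariant of merging.

**Lemma 2.** *Let $u$ be a primitive loop of $B$. After any merge list, one of the following holds.*

*(i) Some token $x$ with $x\to x$ spells a power of a rotation of $u$.*

*(ii) Some closed walk of at least two tokens spells a rotation of $u$ exactly once. The product of its transition probabilities is $W(u)$.*

**Theorem 1.** *For every source $B$ and every $\gamma\in(0,1)$, a $\gamma$-balanced merge list leaves at least as many tokens as $B$ has primitive loops of probability greater than $\gamma^2$.*

**Corollary 1.1.** *For a fixed source and $\gamma\to0$, every $\gamma$-balanced merge list leaves $\Omega(\gamma^{-2}/\log(1/\gamma))$ tokens, and so has that many merges.*

Appendix A.2 proves these three statements. The bound counts only tokens that still occur in the final encoding, so pruning intermediate tokens does not help.

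The cost comes from merging. Following Tunstall (1967), take as a dictionary all walks, from every starting word, that are stopped as soon as their weight is at most $\gamma$. Each has weight above $\beta\gamma$, so there are at most $n/(\beta\gamma)$ of them. Parsing a text from left to right with this dictionary gives a Markov chain with entries $B(x^+,y^-)w(y)\le\gamma$. Merges therefore need nearly the square of the vocabulary that the threshold itself requires.

### 2.3 Extension to General Generation Model

A model with longer memory does not produce a Markov token sequence. RE can still be applied to it, because RE uses only the statistics of adjacent pairs.

**Definition 2.3 (Regular Generation Model).** A stationary process $\mu$ on a finite vocabulary of at least two words is *regular* if every finite word sequence has positive probability and, for some $K\ge1$ and all sequences $u,v$,

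$$K^{-1}\le\frac{\mu(uv)}{\mu(u)\mu(v)}\le K.$$

This includes the stationary regime of every softmax model with a finite context window. Indeed, if the window has length $m$ and all next-word probabilities are at least $\delta$, changing the past affects only $m$ factors, and $K=\delta^{-m}$ works.

Let $\hat P(x,y)$ be the conditional probability that a token $x$ in the encoding is followed by $y$.

**Theorem 2.** *Fix a regular generation model and let $\gamma\to0$. If a merge list makes every entry of $\hat P$ at most $\gamma$, then $\Omega(\gamma^{-2}/\log(1/\gamma))$ distinct tokens occur in the encoding.*

The proof, in Appendix A.3, shows that (2) survives up to a constant factor.

## 3 Depth-First Rebalanced Encoding

**Theorem 3.** *There is an absolute constant $C$ such that, for every fixed source and $\gamma\to0$, some $\gamma$-balanced merge list has $O(\gamma^{-2}\log^C(1/\gamma))$ merges.*

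By (2), it suffices to give every token weight at most $\eta$ while keeping $r\ge\rho$, where $\eta=\gamma\rho$. We achieve this with $1/\rho$ polylogarithmic in $1/\gamma$.

A few preliminary merges produce a new source, whose tokens we call *letters*. One rare letter $M$ serves as a marker. We call a token *complete* if its weight is below a cutoff slightly smaller than $\eta$, or if it spells a member of a special family $Y$ of walks ending in $M$.

Phase 1 grows tokens leftwards, depth first, until they are complete or have no active predecessor. The depth-first order keeps the number of active tokens logarithmic. Starting at $M$ creates all members of $Y$, and these can follow every token that the source allows them to follow. This keeps $r$ large.

The tokens present after Phase 1 are called *pieces*. The incomplete pieces form an acyclic graph, and Phase 2 merges along it. Each Phase 2 merge joins a walk of weight above $\eta$ to one piece. There are about $1/\gamma$ choices for each, which accounts for the exponent two.

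**Algorithm 1: Depth-First Rebalanced Encoding**

```python
def grow(u):
    while u in tokens and (A := predecessors(u) & active):
        c = merge(A.pop(), u)
        if not complete(c):
            active.add(c)
            grow(c)
    active.discard(u)
    rank[u] = len(rank)                 # u retires

def rebalance():
    active.update(letters)              # Phase 1
    grow(M)
    for e in letters - {M}:
        grow(e)
    while heavy := [t for t in tokens if w(t) > eta]:   # Phase 2
        t = min(heavy, key=lambda t: rank[first_piece(t)])
        merge(t, any_successor(t))
```

Appendix A.4 specifies the parameters and proves Theorem 3.

## 4 Examples

**Fair Coin.** Let the source emit independent fair bits, and take $\gamma=2^{-m}$. Cutting the text into blocks of $m$ bits reaches the threshold with $2^m$ tokens. By Theorem 1, merging needs a token for every primitive binary necklace of length less than $2m$. There are $(1+o(1))4^m/(2m)$ of these. For $m=10$, blocks use 1,024 tokens and every merge list needs at least 58,636.

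**A Source on Which RE Never Finishes.** The order of merges also matters.

**Proposition 1.** *Let $0<\gamma\le1/2$ and $n=\lfloor1/\gamma\rfloor+1$. There is a source on $n$ words for which RE, run on exact token matrices, has largest entry $1-1/n>\gamma$ after every round. The same source has a $\gamma$-balanced list of $n$ merges.*

The proof is in Appendix A.5. In this source one word $z$ has high inflow. RE keeps attaching predecessors to $z$, while the successful list splits $z$ according to its successors.

## 5 Related Works

Pair merging goes back to Gage (1994) and was brought to text generation by Sennrich et al. (2016). The threshold that we study is the stopping rule of Fu et al. (2021).

The closest mathematical work concerns pair substitution in stationary processes. Grassberger (2002) showed that it preserves the Markov property. Benedetto, Caglioti and Gabrielli (2006) extended this and showed that valid encodings are described by constraints on adjacent tokens; see also Vieira et al. (2025). A recent preprint, *Tokenization Renormalization Group* (2026), studies how merges update bigram statistics. Lemma 1 is largely a reformulation of these facts, proved here in the form that we need.

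Other analyses measure tokenizers by compression (Kozma and Voderholzer, 2024; Baliga, Xie and Byju, 2026), by cross-entropy on Markov sources (Rajaraman, Jiao and Ramchandran, 2024), or by the flatness of token frequencies (Zouhar et al., 2023). Our bounds concern the largest transition probability, optimized over all merge lists.

Lemma 2 is in the spirit of two classical ideas. One is the preservation of periodic orbits under flow equivalence (Parry and Sullivan, 1975). The other is the correspondence between necklaces and the factors of a complete factorization of a free monoid (Schützenberger, 1965). Our count of loops is an elementary, weak form of the prime orbit theorem (Parry and Pollicott, 1983). Phase 1 was suggested by the growth of Lyndon words in Duval's (1983) algorithm, and Phase 2 by Tunstall parsing.

## 6 Conclusions

For every fixed irreducible, non-deterministic Markov model, rebalancing by merges to threshold $\gamma$ costs $\gamma^{-2+o(1)}$ tokens. The loops of the model force this cost, and a depth-first order attains it. The exact logarithmic factor remains open, as does a matching upper bound for regular models. We also do not know the optimal exponent when the threshold is imposed on token frequencies instead of transitions.

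## References

- Baliga, K.; Xie, A.; and Byju, A. 2026. Greedy BPE with replacement counts achieves the tight approximation ratio $(1-e^{-2})/2$. arXiv:2611.08671.
- Benedetto, D.; Caglioti, E.; and Gabrielli, D. 2006. Non-sequential recursive pair substitution: some rigorous results. arXiv:cond-mat/0607749.
- Duval, J.-P. 1983. Factorizing words over an ordered alphabet. *Journal of Algorithms* 4.
- Fu, Z.; Lam, W.; So, A. M.-C.; and Shi, B. 2021. A theoretical analysis of the repetition problem in text generation. *AAAI*. arXiv:2012.14660.
- Gage, P. 1994. A new algorithm for data compression. *C Users Journal* 12.
- Grassberger, P. 2002. Data compression and entropy estimates by non-sequential recursive pair substitution. arXiv:physics/0207023.
- Kozma, L.; and Voderholzer, J. 2024. Theoretical analysis of byte-pair encoding. arXiv:2411.08671.
- Parry, W.; and Pollicott, M. 1983. An analogue of the prime number theorem for closed orbits of Axiom A flows. *Annals of Mathematics* 118.
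- Parry, W.; and Sullivan, D. 1975. A topological invariant of flows on 1-dimensional spaces. *Topology* 14.
- Rajaraman, N.; Jiao, J.; and Ramchandran, K. 2024. Toward a theory of tokenization in LLMs. arXiv:2404.08335.
- Schützenberger, M. P. 1965. On a factorisation of free monoids. *Proceedings of the AMS* 16.
- Sennrich, R.; Haddow, B.; and Birch, A. 2016. Neural machine translation of rare words with subword units. *ACL*.
- *Tokenization Renormalization Group.* 2026. arXiv:2612.07659.
- Tunstall, B. P. 1967. *Synthesis of Noiseless Compression Codes.* PhD thesis, Georgia Institute of Technology.
- Vieira, T.; et al. 2025. Language models over canonical byte-pair encodings. *ICML*. arXiv:2506.07956.
- Zouhar, V.; et al. 2023. Tokenization and the noiseless channel. *ACL*. arXiv:2306.16842.

# Appendix. Supplementary Material

## A.1 Proof of Lemma 1

We use induction on the number of merges. Initially $P=B$ and $r\equiv1$.

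Apply the merge $(a,b)$ to the chain $P$. The scan looks ahead only when it reads $a$. After it outputs $x$, the next unread token therefore has law $P(\omega(x),\cdot)$ if $x\ne a$. If $x=a$, it has law $P(a,\cdot)$ conditioned on differing from $b$. Neither law depends on earlier output. An unread $a$ gives the output $c$ with probability $p$ and the output $a$ otherwise. Hence the output is a Markov chain with matrix (1). The statement about edges in (c) is immediate from (1).

Put $f(x)=w(x)r(x)$. This is the probability that a text started at $x^-$ has an encoding beginning with $x$. By the preceding paragraph, $f'(y)=f(\alpha(y))\kappa(y)$. In particular, by (2),

$$f'(c)=w(a)r(a)P(a,b)=w(c)r(b).$$

Thus $r'(x)=r(\omega(x))\sigma(x)$, which proves (c). Note that $r'(a)=(1-p)r(a)$ also holds when $p=1$. Substituting these identities into (1) gives (2) for $P'$, and (b) follows.

Each retained token is output whenever a suitable finite pattern occurs in the old chain. For $a\ne b$, the patterns for $c$, $a$ and $b$ are the pair $a,b$, an $a$ not followed by $b$, and a $b$ not preceded by $a$. For $a=b$, they are maximal runs of $a$ of length two and one. These patterns recur almost surely from every start, so $P'$ is irreducible. It is not a permutation matrix: by (b), its decoded output is the source conditioned on an event of positive probability, while each infinite text has probability zero.

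Replacing each $c$ by $a,b$ turns a walk of $P'$ into a walk of $P$. The merge recovers the original walk, because in $P'$ the token $a$ has no successor $y$ with $\alpha(y)=b$. Hence every finite walk is the encoding of its spelling. Finally, once a token is created, its spelling is encoded as that single token forever. It cannot later be the encoding's two-token walk $a,b$, so no later token has the same spelling. ∎

## A.2 Proofs of Lemma 2, Theorem 1 and Corollary 1.1

**Proof of Lemma 2.** Initially $u$ itself gives (i) or (ii). Consider a merge $(a,b)$.

Suppose (i) holds with the token $x$. If $(a,b)=(x,x)$, the new token has a self-loop and spells twice the same power. Otherwise $x$ is not deleted and keeps its self-loop.

Suppose (ii) holds. Since $u$ is primitive, the closed walk is not constant. Some cyclically adjacent pair in it therefore differs from $(a,b)$. Cut the walk there and apply the merge. Every remaining $a$ is followed cyclically by a token $y$ with $\alpha(y)\ne b$. If $b\neq a$, every remaining $b$ had a predecessor other than $a$. So no token in the result is deleted, and by (1) the result is a closed walk of $P'$. It spells a rotation of $u$ once. We are in case (i) if it has one token, and in case (ii) otherwise.

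For a closed walk $x_1,\dots,x_j$, with indices modulo $j$, equation (2) gives

$$\prod_iP(x_i,x_{i+1})=\prod_iB(x_i^+,x_{i+1}^-)\,w(x_{i+1})=W(u).\qquad∎$$

**Proof of Theorem 1.** Case (ii) implies $W(u)\le\gamma^j\le\gamma^2$. Every primitive loop with $W(u)>\gamma^2$ is therefore in case (i). A word sequence is a power of only one primitive sequence, so different loops give different tokens. ∎

**Proof of Corollary 1.1.** Put $\varepsilon=\gamma^2$ and $\ell=\log(1/\varepsilon)$. Walks of weight above $\varepsilon$ have length $O(\ell)$, by the definition of $\lambda$. For each first word and each length, the weights sum to one. Hence there are $O(\ell/\sqrt\varepsilon)$ walks of weight above $\sqrt\varepsilon$.

Run the source from a fixed word until the weight is at most $\tau=\varepsilon\beta^{-n-1}$. The stopped walks are prefix-free and have total weight one, so there are at least $1/\tau$ of them. Each has weight above $\beta\tau$. Closing each with at most $n$ further transitions gives $1/\tau$ distinct rooted loops of probability above $\varepsilon$.

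If such a loop is a proper power $u^j$, then $w(u)\ge W(u)>\sqrt\varepsilon$. This accounts for only $O(\ell^2/\sqrt\varepsilon)$ of them. Each remaining loop has $O(\ell)$ rotations. There are therefore $\Omega(1/(\varepsilon\ell))$ primitive loops of probability above $\varepsilon$. Theorem 1 gives the bound on tokens, and each merge adds at most one token. ∎

## A.3 Proof of Theorem 2

Every next-word probability lies between $\delta=\min_a\mu(a)/K$ and $1-\delta$. Hence a two-sided text is almost surely *generic*, meaning that neither tail is eventually periodic. In a generic text every run of one token is finite, so the encoding is well defined.

Let $G$ be the graph of the token matrix that the merge list produces from the source of independent uniform words. Induction on merges, as in Appendix A.1, gives two facts about a generic text:

- Its encoding is the unique two-sided walk of $G$ that spells it.
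- Each token of its encoding is determined, among generic texts, by a finite window of words.

For the second fact, each new token is determined by finitely many old ones: its neighbors, or the run containing it and the neighbors of that run.

The graph $G$ is strongly connected, and by Lemma 1(b) every word sequence occurs in the spelling of some walk. So every token lies on a two-sided walk whose tails both contain every word sequence. That walk spells a generic text. By the second fact, every token of $G$ occurs with positive probability under $\mu$.

Let $\mathcal L_x$ be the set of left-infinite texts spelled by walks ending at a predecessor of $x$. Let $\mathcal R_x$ be the set of right-infinite texts spelled by walks starting at a successor of $x$. By the first fact, an edge $x,y$ occurs at a given position exactly when the past lies in $\mathcal L_x$, the spelling $xy$ occurs there, and the future lies in $\mathcal R_y$. The same description applies to a single token.

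The inequality in Definition 2.3 extends from cylinders to measurable sets of pasts and futures. The probability of the event just described is thus within a factor $K^2$ of $\mu(\mathcal L_x)\mu(xy)\mu(\mathcal R_y)$. Dividing by the corresponding probability for $x$ gives, for each edge of $G$,

$$\hat P(x,y)\ge K^{-5}\mu(y)\,\frac{\mu(\mathcal R_y)}{\mu(\mathcal R_x)}.$$

Apply Lemma 2 in $G$ to a primitive sequence $u$. In case (ii), a closed walk $x_1,\dots,x_j$ with $j\ge2$ spells a rotation $u'$ of $u$. Since $\mu(u')\ge K^{-2}\mu(u)$,

$$\gamma^j\ge K^{-5j}\prod_i\mu(x_i)\ge K^{-6j}\mu(u')\ge K^{-6j-2}\mu(u).$$

When $K^6\gamma\le1$, this forces $\mu(u)\le\varepsilon:=K^{14}\gamma^2$. Every primitive $u$ with $\mu(u)>\varepsilon$ therefore has a token, and sequences that are not rotations of each other have different tokens.

Put $\ell=\log(1/\varepsilon)$. Stopping the process when its probability is first at most $\varepsilon/\delta$ gives at least $\delta/\varepsilon$ sequences of probability above $\varepsilon$, each of length $O(\ell)$. A proper power $u^j$ among them has $K\mu(u)^2\ge\mu(uu)>\varepsilon$, so there are only $O(\ell^2/\sqrt\varepsilon)$ proper powers. Dividing by the number of rotations leaves $\Omega(1/(\varepsilon\ell))$ tokens. ∎

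## A.4 Proof of Theorem 3

Put $L=\log(1/\gamma)$ and take $\gamma$ sufficiently small. Implied constants depend only on $B$.

### Preliminary merges

The source has two different primitive loops. While one of them is in case (ii) of Lemma 2, merge an adjacent pair of its closed walk. This shortens that walk and does not lengthen the other. After $O(1)$ merges, two different tokens have self-loops. The token matrix is again a source, so we may assume that $B$ has words $d\ne v$ with

$$s:=B(d,d)\in(0,1),\qquad B(v,v)>0.$$

Set $d_0=d$. For $i<j$, merge $(d_i,d_i)$ into $d_{i+1}$, where $j\ge1$ is least with $s^{2^j-1}\le L^{-2}$. Then $s^{2^j}=\Omega(L^{-4})$. Let $M=d_j$, let $Q$ be the resulting matrix, and call its $n'=n+j=O(L)$ tokens *letters*.

By Lemma 1(c), $r(d_i)=1-s^{2^i}\ge1-s$ for $i<j$, and all other letters have $r=1$. Equation (2) gives the following properties.

1. The smallest positive entry of $Q$ is $q=\Omega(L^{-4})$.
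2. There is $H=O(L)$ such that every walk of $Q$ of weight above $\gamma^2$ has at most $H$ letters. Indeed, the factors $r$ telescope, so $k$ transitions have product at most $\lambda^{\lfloor k/n\rfloor}/(1-s)$.
3. From any letter, the next $H+1$ letters avoid $M$ with probability at least $1/2$, because $Q(e,M)\le L^{-2}/(1-s)$ for every letter $e$.
4. From every letter $e$ there is a walk $g_e$ of exactly $n$ steps to $v$, of weight at least $\beta^n$, that avoids $M$ after its start. There is also a walk $h$ from $v$ to $M$, of weight $\Omega(L^{-4})$, that contains $M$ only at its end.

For property 4, note that each $d_i$ inherits all edges between $d$ and the other words. For $g_e$, take a shortest path of $B$ from the last word of $e$ to $v$ and pad it with the self-loop at $v$. This path contains $d$ at most once. For $h$, take a shortest path from $v$ to $d$ and replace its last word by $M$.

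**From now on $Q$ is the source.** Lengths, $w$, $r$ and $\pm$ all refer to $Q$.

### Parameters and the family $Y$

Set

$$\rho=\frac{\beta^{2n}w(h)}{4H},\qquad\eta=\gamma\rho,\qquad\theta=\tfrac12\beta^{2n}w(h)\,q\,\eta.$$

Then $\gamma^2<\theta<\eta$ and $\theta=\Omega(\gamma L^{-13})$. By property 2, the number of walks of weight above $\theta$ is at most

$$S:=n'H/\theta=O(L^{15}/\gamma).$$

Run $Q$ from $v$ until the weight is at most $\eta$. This takes at most $H$ steps. By property 3, there is a set $Z$ of stopped walks that have a common length, avoid $M$, and have total weight at least $1/(2H)$. Each $z\in Z$ satisfies $q\eta<w(z)\le\eta$.

For each letter $e$ and each $z\in Z$, follow $g_e$, then $z$, then $g_{z^+}$, then $h$, and delete the initial letter $e$. Let $Y$ be the set of resulting walks. They have a common length of at least two, contain $M$ only at the end, and have weights in $(\theta,\eta]$. For every letter $e$,

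$$\sum_{y\in Y}Q(e,y^-)\,w(y)\ge\frac{\beta^{2n}w(h)}{2H}=2\rho.\tag{3}$$

A token is *complete* if it spells a member of $Y$ or has weight at most $\theta$. Thus complete tokens have weight at most $\eta$. Incomplete tokens, which include all letters, have weight above $\theta$ and length at most $H$. Run Algorithm 1 with these definitions.

### Phase 1

**Lemma 3.** *Phase 1 makes at most $S(n'+H)$ merges. Afterwards, every token is complete or retired, and every edge between retired tokens increases the rank.*

*Proof.* Calls to `grow` have incomplete arguments with distinct spellings, so there are at most $S$ calls. At each loop test in `grow(u)`, every active token is a letter or the argument of a call in progress. These arguments are the same at every such test. There are at most $H$ of them, since their lengths increase. Each of these at most $n'+H$ tokens is merged with $u$ at most once, by Lemma 1(c). This proves the count.

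When $u$ retires, each of its predecessors is complete or has retired earlier. In particular, $u$ has no self-loop. Later merges in this phase involve only active tokens, and a new token has an edge to $u$ only if its right part does. So $u$ gains no predecessor. ∎

**Lemma 4.** *After Phase 1, every token $x$ has $r(x)\ge\rho$.*

*Proof.* We first study the call `grow(M)`, including its nested calls. Every token created there ends in $M$ and contains no $H+1$ consecutive letters other than $M$. This follows by induction: the right part ends in $M$ and has at most $H$ letters, and the left part is a single letter or ends in $M$.

Suppose that the spelling of a token $x$ is followed by $H+1$ letters other than $M$. No merge of this call can cross the junction, since the resulting token would end in $M$ and contain all those letters. The encoding therefore begins with $x$. By property 3,

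$$r(x)\ge\tfrac12\quad\text{throughout the call.}\tag{4}$$

The same reasoning applies to the left part $a$ just after a merge, and gives $(1-p)r(a)\ge1/2$. So no merge in the call has $p=1$. A token can thus be deleted only as a right part, by a merge with its only predecessor.

Call a token $y$ *open* if every token $x$ with $Q(x^+,y^-)>0$ has an edge to $y$. Initially all letters are open. By (1), a surviving open token stays open unless it is the right part of the merge. Also by (1), merging an open left part with a different token creates an open token. Letters other than $M$ are never right parts during the call, so they remain present, active and open.

Fix $y\in Y$. We show by induction on length that every suffix of $y$ appears as an open token. This holds for $M$. Let $u$ be a proper suffix that appears as an open token, and let $e\ne M$ be the preceding letter of $y$. The weight of $u$ exceeds $\theta$, and $u$ is too short to lie in $Y$. Hence `grow(u)` is called.

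The edge $e\to u$ is present when this call starts. Neither the edge nor $u$ can disappear before $(e,u)$ is merged. Since $e$ remains active, the call performs this merge, and the new token is open. This completes the induction.

Thus every $y\in Y$ is created open, with $r(y)\ge1/2$ by (4). Being complete, it takes part in no further merge of Phase 1. It therefore stays open and keeps its value of $r$. At the end of the phase, (2) and (3) give, for every token $x$,

$$1\ge\sum_{y\in Y}P(x,y)=\frac1{r(x)}\sum_{y\in Y}Q(x^+,y^-)\,w(y)\,r(y)\ge\frac{\rho}{r(x)}.\qquad∎$$

### Phase 2

There are at most $n'+S(n'+H)$ pieces. Every later token is a concatenation of pieces. Call a token *heavy* if its weight exceeds $\eta$. All pieces of a heavy token are retired, because complete pieces have weight at most $\eta$.

Consider a merge $(t,y)$ in this phase, and let $k$ be the rank of the first piece of $t$. A new token has the same first piece as its left part, so $k$ never decreases from one merge to the next. Hence every token created or used as a left part so far in Phase 2 begins with a retired piece of rank at most $k$.

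On the other hand, the pieces of $t$, followed by the first piece of $y$, form a walk in the matrix left by Phase 1. By Lemma 3, the first piece of $y$ is complete or has rank greater than $k$. Therefore $y$ is a single piece that has not been a left part in Phase 2. By Lemma 1(c) and Lemma 4, $r(y)\ge\rho$, and the new token inherits this value.

Each merge is thus specified by a walk of weight above $\eta$ and a piece. No pair is merged twice, so Phase 2 ends after at most $S(n'+S(n'+H))$ merges.

At the end no heavy token remains. All left parts in Phase 2 were heavy, so no surviving token had its value of $r$ reduced in this phase. Every final token therefore has $w\le\eta$ and $\rho\le r\le1$. By (2),

$$P(x,y)\le\frac{w(y)}{r(x)}\le\frac\eta\rho=\gamma.$$

The total number of merges is $O(S^2L)=O(\gamma^{-2}L^{31})$. We have not optimized the exponent of $L$. ∎

## A.5 Proof of Proposition 1

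Here $n\ge3$ and $1/n<\gamma<1-1/n$. Choose two words $a,z$. Set $B(a,a)=1/n$ and $B(a,z)=1-1/n$, and make every other row uniform.

We claim that after $t$ rounds of RE the following hold.

- The tokens are the original words and $az,\dots,a^tz$.
- The row of $a$ has entry $1/n$ at $a$ and entry $1-1/n$ at $a^tz$, where $a^0z=z$.
- All other rows have positive entries, each at most $1/n$.

This is true for $t=0$. If it holds after $t$ rounds, the only pair above the threshold is $(a,a^tz)$. Merging it has $p=1-1/n$ and deletes no token. By (1), the new row of $a$ has entry $1/n$ at $a$ and entry $1-1/n$ at $a^{t+1}z$. Each other row is obtained from an old row of the third kind by splitting its entry at $a$. This proves the claim, so the largest entry is $1-1/n$ after every round.

Now start again from $B$. Merge $(z,z)$, and then merge $(z,y)$ for each of the $n-1$ other words $y$. After the first merge, $z$ is not followed by any token beginning with $z$. Its successors are exactly those $n-1$ words, so the last merge deletes it. By Lemma 1(c), all surviving tokens have $r=1$.

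Each token $zy$, including $zz$, has weight $1/n$. Each word other than $z$ receives probability at most $1/n$ from every row of $B$. By (2), every entry of the final matrix is at most $1/n<\gamma$. ∎
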